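\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\tE}{\widetilde{\mathscr{E}}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hLam}{\widehat{\Lambda}}
\newcommand{\eps}{\epsilon}
\newcommand{\teps}{\tilde{\epsilon}}
\newcommand{\tDel}{\widetilde{\Delta}}
\newcommand{\tinf}{_{2,\infty}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{A short proof of the Davis--Kahan theorem\\ in the two-to-infinity norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for spectral clustering and related methods require control of every row of a matrix of estimated eigenvectors. Pensky's Davis--Kahan theorem in the two-to-infinity norm supplies such control under generic assumptions on the error. Its proof follows the standard leave-one-out scheme, which compares the estimated eigenspace with $n$ auxiliary eigenspaces. This paper gives a shorter proof that has no auxiliary eigenspaces. We expand the eigenvectors in powers of the error matrix and show that the rows of those powers are governed by one scalar linear recursion. The argument yields the full theorem, with explicit constants and without one of its smallness assumptions. The same recursion proves the non-symmetric version of the theorem. It also proves the symmetrized version with one additional term, and an example shows that the original statement of that version fails without it.
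\end{abstract}

\section{Introduction}

\subsection{Problem formulation and summary of the results}

In clustering, ranking and network analysis, each object is commonly represented by a row of the matrix $U \in \RR^{n\times r}$ of leading eigenvectors of a symmetric matrix $Y$. One observes only $\hY = Y+\E$, and computes the corresponding matrix $\hU$. The Davis--Kahan theorem \cite{DK,YWS} bounds
\[
\|\sin\Theta(\hU,U)\| = \|(I-UU^T)\hU\|
\]
by twice the ratio of $\|\E\|$ to the eigengap. This does not tell whether the error is spread evenly over the objects. For that, one needs a bound on the largest Euclidean norm of a row of the aligned difference, that is, on
\[
\|\hU-UW_U\|\tinf, \qquad W_U=W_1W_2^T,
\]
where $U^T\hU=W_1D_UW_2^T$ is a singular value decomposition (SVD).

Bounds of this kind have been obtained by deterministic expansions \cite{CTP}, by the Neumann series combined with moment estimates \cite{EBW,CTP2}, and by leave-one-out arguments (see, e.g., \cite{Zhong,ZB,AFWZ,Lei,CCFM,ALP}). Pensky \cite{Pensky} formulated a generic version, which needs neither independent entries, nor a low-rank $Y$, nor a bounded condition number. It consists of a deterministic inequality (Theorem~2 of \cite{Pensky}) and its refinement under row-wise concentration (Theorem~3 of \cite{Pensky}). The refinement is the difficult part, and it is our main subject.

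Our objective is to prove these results by a simpler route. The contributions are the following.
\begin{enumerate}
\item We prove Theorems~2 and~3 of \cite{Pensky} from the eigenvector equation and a recursion of the form $t_{k+1}\le q\,t_k+4^{1-k}\alpha$. Weyl's inequality is the only perturbation result that we use without proof. The assumption $\eps_1=o(1)$ of \cite{Pensky} turns out to be unnecessary.
\item We derive the non-symmetric counterparts, Theorems~4 and~5 of \cite{Pensky}, in the same way, the latter in a slightly sharper form.
\item We show that the symmetrized bound, Theorem~7 of \cite{Pensky}, lacks a term, and we obtain a corrected bound from the same recursion.
\end{enumerate}
The series expansion is taken from \cite{EBW,CTP2}, and leaving a row out of the terms of an iteration or a series goes back at least to \cite{Zhong,ALP}. What we add is the reduction of the leave-one-out analysis to a single sequence of numbers.

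Sections~\ref{sec:sym}, \ref{sec:nonsym} and~\ref{sec:gram} state the results for the symmetric, non-symmetric and symmetrized settings. Section~\ref{sec:comp} relates the argument to earlier ones, and Section~\ref{sec:proofs} contains the proofs. The proof of the main theorem uses only Sections~\ref{sec:proofs_sym} and~\ref{sec:suppl}.

\subsection{Notations}

We keep the notation of \cite{Pensky} where possible. Thus, $[n]=\{1,\dots,n\}$, and $A(l,:)$ is row $l$ of $A$. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $\|A\|\tinf=\max_l\|A(l,:)\|$. For $A\in\RR^{n\times r}$, we use without comment that
\[
\|AB\|\tinf\le\|A\|\tinf\|B\|,\qquad \|A\|\tinf\le\|A\|\le\sqrt n\,\|A\|\tinf,\qquad \|A\|_F\le\sqrt r\,\|A\|.
\]
The canonical vectors of $\RR^n$ are $e_l$, and $Q_l=I-e_le_l^T$, so that $Q_lA$ is $A$ with row $l$ set to zero. The matrix $\diag(A)$ is the diagonal part of $A$. We set $\eps_U=\|U\|\tinf$ and $\eps_V=\|V\|\tinf$.

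The unperturbed matrices are non-random. Letters $\Delta,\tDel$ stand for normalized norms of the error, and $\eps,\teps$ with the same indices stand for their deterministic bounds. Constants $C$ and $C_\tau$ may change from line to line. They may depend on the constants in the assumptions, and $C_\tau$ depends also on $\tau$.

\section{The two-to-infinity bound: symmetric case}
\label{sec:sym}

Let $Y$ and $\hY=Y+\E$ be symmetric $n\times n$ matrices, let $r<n$, and write their eigenvalue decompositions as
\[
Y=U\Lambda U^T+U_\perp\Lambda_\perp U_\perp^T,\qquad
\hY=\hU\hLam\hU^T+\hU_\perp\hLam_\perp\hU_\perp^T .
\]
Here, $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ and $\hLam$ contain the first $r$ eigenvalues, and $\lambda_r\ne0$. The eigenvalues of the two matrices may be listed in decreasing order of their values or of their absolute values. We assume that, respectively,
\begin{equation}\label{eq:gap}
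\lambda_r-\lambda_{r+1}\ge c_\lambda|\lambda_r|
\qquad\text{or}\qquad
|\lambda_r|-|\lambda_{r+1}|\ge c_\lambda|\lambda_r|
\end{equation}
for a constant $c_\lambda>0$. Define
\[
\Delta_0=\frac{\|\E\|}{|\lambda_r|},\qquad
\Delta\tinf=\frac{\|\E\|\tinf}{|\lambda_r|},\qquad
\Delta_{\E U}=\frac{\|\E U\|\tinf}{|\lambda_r|},\qquad
\rho=\frac{\|\Lambda_\perp\|}{|\lambda_r|}.
\]
In \cite{Pensky}, the ratio $\rho$ is written as $|\lambda_{r+1}|/|\lambda_r|$; see Remark~\ref{rem:rho}.

\medskip\noindent
{\bf Assumption A1.} For every $\tau>0$ and all large $n$, with probability at least $1-n^{-\tau}$,
\[
\Delta_0\le C_\tau\eps_0,\qquad \Delta\tinf\le C_\tau\eps\tinf,\qquad \Delta_{\E U}\le C_\tau\eps_{\E U}.
\]

The first statement is Theorem~2 of \cite{Pensky}, with a smaller coefficient of $\Delta_0\eps_U$. Its probabilistic form follows by substituting the bounds of Assumption~A1.

\begin{theorem}\label{th:det}
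If \eqref{eq:gap} holds and $\Delta_0\le1/4$, then
\begin{equation}\label{eq:det}
\|\hU-UW_U\|\tinf\le\Big(\frac43+\frac1{c_\lambda^2}\Big)\Delta_0\,\eps_U
+\frac{8\Delta_0}{3c_\lambda}\,(\Delta\tinf+\rho)+\frac43\,\Delta_{\E U}.
\end{equation}
\end{theorem}

The term $\Delta_0\Delta\tinf$ can be reduced when the rows of $\E$ concentrate in fixed directions.

\medskip\noindent
{\bf Assumption A2.} There are deterministic $\eps_1,\eps_2$, not depending on $\tau$, such that, for every $\tau>0$ and every fixed $G\in\RR^{n\times r}$, with probability at least $1-n^{-\tau}$,
\[
\|\E G\|\tinf\le C_\tau|\lambda_r|\,\big(\eps_1\|G\|_F+\eps_2\|G\|\tinf\big).
\]

The main result is Theorem~3 of \cite{Pensky}, with the condition $\eps_1=o(1)$ removed.

\begin{theorem}\label{th:main}
Let \eqref{eq:gap} and Assumptions A1 and A2 hold. Suppose that $\E(l,:)$ is independent of $\E^{(l)}=Q_l\E Q_l$ for each $l\in[n]$, and that $\eps_0=o(1)$ and $\eps_2=o(1)$ as $n\to\infty$. Then, for every $\tau>0$ and all large $n$, with probability at least $1-2n^{-\tau}$,
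\begin{equation}\label{eq:main}
\|\hU-UW_U\|\tinf\le C_\tau\big(\eps_0\,\eps_U+\eps_0\,\eps_1\sqrt r+\rho\,\eps_0+\eps_{\E U}\big).
\end{equation}
\end{theorem}

The proof rests on a deterministic lemma that involves no eigenvectors. For $S\in\RR^{n\times n}$ and $B\in\RR^{n\times r}$, put
\begin{equation}\label{eq:G}
\Phi(S,B)=\sum_{k\ge1}2^k\,\|S^kB\|\tinf,\qquad G_{l,k}=(Q_lSQ_l)^k\,Q_lB .
\end{equation}
The matrix $G_{l,k}$ does not use row or column $l$ of $S$, so Assumption~A2 is well suited to checking condition \eqref{eq:hyp} below.

\begin{lem}\label{lem:key}
Let $\alpha,\beta\ge0$ and $q=\|S\|+2\beta\le1/4$. If
\begin{equation}\label{eq:hyp}
\|S(l,:)\,G_{l,k}\|\le4^{1-k}\alpha+\beta\,\|G_{l,k}\|\tinf\qquad\text{for all } l,k\in[n],
\end{equation}
then
\[
\Phi(S,B)\le4\,\|SB\|\tinf+12\,q\,\|S\|\,\|B\|\tinf+16\,\alpha .
\]
\end{lem}

\begin{rem}\label{rem:rho}
{\bf The ratio $\rho$.} The proofs in \cite{Pensky} use the equality $\|\Lambda_\perp\|=|\lambda_{r+1}|$, under which $\rho=|\lambda_{r+1}|/|\lambda_r|$. It is automatic for the ordering by absolute values. For the other ordering, it has to be read as part of the statements in \cite{Pensky}, as the following example shows.

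For odd $n$, take orthonormal $u,v$ with first coordinate zero and all other coordinates $\pm(n-1)^{-1/2}$. Let $w=(e_1+v)/\sqrt2$, $Y=uu^T-ww^T$ and $\E=\delta(uv^T+vu^T)$ with $\delta\to0$. Take $r=1$, so that $\lambda_2=0$ but $\rho=1$. The assumptions hold with $\eps_1=\|\E\|\tinf$ and $\eps_2=0$, and the right sides of \eqref{eq:det} and \eqref{eq:main} without $\rho$ are $O(\delta/\sqrt n)$. However, writing $\hU=au+x$ with $x\perp u$, one finds $x=\delta a(\hat\lambda_1I+ww^T)^{-1}v$, where $|a|,\hat\lambda_1\to1$. The first coordinate of $\hU-UW_U$ therefore has absolute value $(1/4+o(1))\,\delta$.
\end{rem}

\section{The two-to-infinity bound: non-symmetric case}
\label{sec:nonsym}

Let $X$ and $\hX=X+\Xi$ be $n\times m$ matrices, let $r<\min(n,m)$, and write their SVDs as
\[
X=UDV^T+U_\perp D_\perp V_\perp^T,\qquad \hX=\hU\hD\hV^T+\hU_\perp\hD_\perp\hV_\perp^T,
\]
where $D$ and $\hD$ contain the $r$ largest singular values. We assume that the singular values $d_1\ge d_2\ge\cdots$ of $X$ satisfy
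\begin{equation}\label{eq:gapd}
d_r-d_{r+1}\ge c_d\,d_r>0,
\end{equation}
and define
\begin{equation}\label{eq:tdel}
\tDel_0=\frac{\|\Xi\|}{d_r},\qquad
\tDel\tinf=\frac{\|\Xi\|\tinf}{d_r},\qquad
\tDel_{U,V,0}=\frac{\|U^T\Xi V\|}{d_r},\qquad
\tDel_{V,2,\infty}=\frac{\|\Xi V\|\tinf}{d_r}.
\end{equation}

\noindent
{\bf Assumption A3.} For every $\tau>0$ and all large $n,m$, with probability at least $1-n^{-\tau}$, all quantities in \eqref{eq:tdel} are at most $C_\tau$ times the corresponding $\teps$.

\medskip\noindent
{\bf Assumption A4.} There are deterministic $\teps_1,\teps_2$, not depending on $\tau$, such that, for every $\tau>0$ and every fixed $G\in\RR^{m\times r}$, with probability at least $1-n^{-\tau}$,
\[
\|\Xi G\|\tinf\le C_\tau d_r\big(\teps_1\|G\|_F+\teps_2\|G\|\tinf\big).
\]

\begin{theorem}\label{th:nonsym}
Let \eqref{eq:gapd} hold.

a) If $\tDel_0\le1/4$, then
\[
\|\hU-UW_U\|\tinf\le C\big[\eps_U(\tDel_{U,V,0}+\tDel_0^2)+\tDel_{V,2,\infty}+\tDel_0(\tDel\tinf+d_{r+1}/d_r)\big].
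\]

b) Let Assumptions A3 and A4 hold, let the rows of $\Xi$ be independent, and let $\teps_0=o(1)$. Then, for all large $n,m$, with probability at least $1-2n^{-\tau}$,
\[
\|\hU-UW_U\|\tinf\le C_\tau\big[\eps_U(\teps_{U,V,0}+\teps_0^2)+\teps_{V,2,\infty}+\teps_0(\sqrt r\,\teps_1+\teps_2+d_{r+1}/d_r)\big].
\]
\end{theorem}

Part a) is Theorem~4 of \cite{Pensky}. Part b) implies Theorem~5 of \cite{Pensky}, where $\sqrt r$ also multiplies $\teps_2$ and $d_{r+1}/d_r$, and where $m$ is bounded by a power of $n$.

\section{The two-to-infinity bound: symmetrized solution}
\label{sec:gram}

In the setting of Section~\ref{sec:nonsym}, one can instead take $\hU$ to be the matrix of $r$ leading eigenvectors of
\[
\hY=\hX\hX^T-\tilde h\,\diag(\hX\hX^T),\qquad \tilde h\in\{0,1\}.
\]
Let $Y=XX^T$, $\tE=\hY-Y$, $\overline{\Xi\Xi^T}=\Xi\Xi^T-\tilde h\,\diag(\Xi\Xi^T)$ and $\teps_Y=d_r^{-2}\max_lY(l,l)$. Define
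\begin{equation}\label{eq:tdel2}
\begin{gathered}
\tDel_{\E,0}=d_r^{-2}\|\tE\|,\qquad
\tDel_{\E,U,0}=d_r^{-2}\|\tE U\|,\qquad
\tDel_{\Xi,U,2,\infty}=d_r^{-2}\|\overline{\Xi\Xi^T}\,U\|\tinf,\\
\tDel_{0,V}=d_r^{-1}\|\Xi V\|,\qquad
\tDel^T\tinf=d_r^{-1}\|\Xi^T\|\tinf .
\end{gathered}
\end{equation}

\noindent
{\bf Assumption A3*.} Assumption A3 holds for the quantities in \eqref{eq:tdel} and \eqref{eq:tdel2} together, with bounds $\teps$ that do not depend on $\tau$.

\begin{theorem}\label{th:gram}
Let $d_{r+1}=0$ and $0<d_1\le C_d\,d_r$. Let Assumptions A3* and A4 hold, let the rows of $\Xi$ be independent, and let $\teps_{\E,0}=o(1)$. Put $\eta_1=\teps_1(\teps_0+1)$ and $\eta_2=\teps_2(\teps^T\tinf+\eps_V)$. Then, for all large $n,m$, with probability at least $1-n^{-\tau}$,
\begin{equation}\label{eq:gram}
\begin{split}
\|\hU-UW_U\|\tinf\le C_\tau\Big\{&\teps_{\Xi,U,2,\infty}+\teps_{V,2,\infty}+\teps_{\E,U,0}\,(\sqrt r\,\eta_1+\eta_2)\\
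&+\eps_U\big[\teps_{\E,U,0}+\teps_{\E,0}(\teps_{\E,0}+\eta_1+\eta_2)+\tilde h\,\teps_Y\big]+\eps_U\,\teps_{0,V}\Big\}.
\end{split}
\end{equation}
\end{theorem}

Since $\tDel_{\E,U,0}\le\tDel_{\E,0}$, one may take $\teps_{\E,U,0}\le\teps_{\E,0}$. Every term in \eqref{eq:gram} except the last one is then dominated by the bound in Theorem~7 of \cite{Pensky}. The last term is harmless when $\eps_U=O(n^{-1/2})$, because $\tDel_{0,V}\le\sqrt n\,\tDel_{V,2,\infty}$.

\begin{rem}
{\bf The last term cannot be omitted.} Let $r=1$, $\tilde h=0$, $m=n$, $a=n^{-1/4}$, $b=\sqrt{1-a^2}$ and $f=(n-1)^{-1/2}(0,1,\dots,1)^T$. For a unit vector $v$, consider the non-random matrices
\[
X=(ae_1+bf)\,v^T,\qquad \hX=(ae_1-bf)\,v^T .
\]
For large $n$, one has $U=bf+ae_1$, $\hU=bf-ae_1$ and $W_U=1$, so the error equals $2n^{-1/4}$. Here, $\Xi=-2bfv^T$ and $\tE=-2ab\,(fe_1^T+e_1f^T)$. Hence, $\eps_U=a$, and one can take $\teps_0=2$, $\teps_2=0$, $\teps_{\E,0}=\teps_{\E,U,0}=2a$, and $\teps_1$, $\teps\tinf$, $\teps_{V,2,\infty}$, $\teps_{\Xi,U,2,\infty}$ of order $n^{-1/2}$. All hypotheses of Theorem~7 of \cite{Pensky} hold, yet its bound is $O(n^{-1/2})$. The same example contradicts the deterministic Theorem~6 of \cite{Pensky}, which we do not treat further. The missing contribution is that of the summand $X\Xi^T$ of $\tE$.
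\end{rem}

\section{Comparison with the existing proofs}
\label{sec:comp}

The proof of Theorem~3 in \cite{Pensky} follows the scheme of \cite{ZB,AFWZ}, which is presented in detail in \cite{CCFM}. It introduces the leading eigenvectors $\hU^{(l)}$ of $Y+\E^{(l)}$, and applies the Davis--Kahan theorem a second time to compare $\hU^{(l)}$ with $\hU$. It also inverts the alignment matrices $\hU^TU$ and $(\hU^{(l)})^TU$, and passes between $\hU-UW_U$ and $\hU\hU^TU-U$. The resulting coupled inequalities are resolved by three successive absorption steps. The scheme is then carried out anew for each of the other two settings.

In our proof, the objects compared are the polynomials $S^kB$ and $G_{l,k}$, which need no eigengap and no alignment. Moreover, row $l$ of $G_{l,k}$ is zero. Consequently, the leave-one-out error $\|S^kB-G_{l,k}\|$ already dominates the row of $S^kB$ that we wish to bound, and there is only one sequence to follow. The Frobenius norm in Assumption~A2 is bounded outright and is never absorbed, which is why $\eps_1$ need not be small.

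The Neumann series for eigenvectors was used in \cite{EKYY} and developed into a perturbation tool in \cite{EBW,CTP2}. We borrow from \cite{CTP2} both its matrix form and the idea of bounding its far terms in the spectral norm. In those papers, the bounds on the powers of the error are either assumed or derived from high moments of independent entries. Such moment calculations are not available under Assumption~A2, and Lemma~\ref{lem:key} takes their place. Our starting identity \eqref{eq:step} is a regrouping of the expansion in \cite{CTP}. Keeping its factor $M=\Lambda U^T\hU\hLam^{-1}$ in one piece avoids the condition number of $\Lambda$, which enters the assumptions of \cite{CTP2,AFWZ} and is handled in \cite{Lei} by partitioning the spectrum.

The closest precedents of Lemma~\ref{lem:key} known to us are \cite{Zhong} and \cite{ALP}. Zhong \cite{Zhong} studies a single eigenvector through leave-one-out copies of an iteration, and propagates several bounds by a joint induction. Agterberg, Lubberts and Priebe \cite{ALP} apply leave-one-out analysis to the terms of a series expansion in the case of sub-Gaussian rows. Their terms are products in which the error matrix alternates with spectral projections. We have not seen the reduction to one recursion in the literature.

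Our argument, like the theorem itself, concerns leading eigenspaces with a gap of order $|\lambda_r|$. It does not replace the results of \cite{AFWZ,Lei} on interior eigenvalues or small gaps.

\section{Proofs of the statements}
\label{sec:proofs}

Weyl's inequality \cite{Bhatia} states that each singular value of a matrix, and each eigenvalue of a symmetric matrix, listed in decreasing order, changes by at most the spectral norm of the perturbation. The other classical facts that we need are proved in Lemma~\ref{lem:classical} of Section~\ref{sec:suppl}.

\subsection{Proofs of statements in Section~\ref{sec:sym}}
\label{sec:proofs_sym}

\noindent
{\bf Proof of Theorem~\ref{th:det}.}
Rescale so that $|\lambda_r|=1$, and let $s=\|(I-UU^T)\hU\|$. By Lemma~\ref{lem:classical} and $\Delta_0\le1/4$,
\begin{equation}\label{eq:s}
s\le2\Delta_0/c_\lambda,\qquad \|U^T\hU-W_U\|\le s^2\le\Delta_0/c_\lambda^2 .
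\end{equation}
If $\rho\ge1$, then $\hU-UW_U=(I-UU^T)\hU+U(U^T\hU-W_U)$ gives
\begin{equation}\label{eq:trivial}
\|\hU-UW_U\|\tinf\le\rho s+\eps_Us^2,
\end{equation}
and we are done. Let $\rho<1$. For the ordering by values, this forces $\lambda_r=1$. Hence, for either ordering, Weyl's inequality yields $\|\hLam^{-1}\|\le4/3$.

In the eigenvector equation $\hU=Y\hU\hLam^{-1}+\E\hU\hLam^{-1}$, split the first summand along $U$ and $U_\perp$:
\begin{equation}\label{eq:step}
\hU=UM+R+\E\hU\hLam^{-1},\qquad
M=U^T\hU-U^T\E\hU\hLam^{-1},\qquad
R=U_\perp\Lambda_\perp U_\perp^T\hU\hLam^{-1}.
\end{equation}
From these formulas,
\begin{equation}\label{eq:MR}
\|M\|\le\tfrac43,\qquad \|M-W_U\|\le s^2+\tfrac43\|\E U\|,\qquad \|R\|\le\tfrac43\rho s .
\end{equation}
Also, $\E\hU=\E U\,U^T\hU+\E(I-UU^T)\hU$, so that $\|\E\hU\|\tinf\le\Delta_{\E U}+s\Delta\tinf$. Subtracting $UW_U$ in \eqref{eq:step}, we obtain
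\[
\|\hU-UW_U\|\tinf\le\eps_U\big(s^2+\tfrac43\Delta_0\big)+\tfrac43\rho s+\tfrac43\big(\Delta_{\E U}+s\Delta\tinf\big),
\]
and \eqref{eq:s} gives \eqref{eq:det}. \hfill$\square$

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:key}.}
Let
\[
t_k=\max_{l\in[n]}\|S^kB-G_{l,k}\| .
\]
Row $l$ of $G_{l,k}$ is zero. Therefore $\|S^kB\|\tinf\le t_k$, and so $\|G_{l,k}\|\tinf\le2t_k$. Since $G_{l,k+1}=Q_lSG_{l,k}$, we have
\[
S^{k+1}B-G_{l,k+1}=S\,(S^kB-G_{l,k})+e_l\,S(l,:)\,G_{l,k},
\]
and \eqref{eq:hyp} gives
\begin{equation}\label{eq:rec}
t_{k+1}\le q\,t_k+4^{1-k}\alpha,\qquad k\in[n].
\end{equation}

It remains to sum. Write $a=\|SB\|\tinf$ and $b=\|S\|\,\|B\|\tinf$. The identity $SB-G_{l,1}=e_lS(l,:)B+Q_lSe_lB(l,:)$ shows that $t_1\le a+b$. Let $T=\sum_{k=2}^{n+1}2^kt_k$. Multiplying \eqref{eq:rec} by $2^{k+1}$ and adding over $k\in[n]$ gives $T\le2q(2t_1+T)+8\alpha$. As $q\le1/4$,
\[
T\le8qt_1+16\alpha\le2a+8qb+16\alpha .
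\]
The term of $\Phi(S,B)$ with $k=1$ equals $2a$. The terms with $k\ge n+2$ add up to at most
\[
\sum_{k\ge n+2}(2\|S\|)^k\sqrt n\,\|B\|\tinf\le4qb\cdot2^{1-n}\sqrt n\le4qb .
\]
Thus, $\Phi(S,B)\le2a+T+4qb\le4a+12qb+16\alpha$. \hfill$\square$

\medskip\noindent
{\bf Proof of Theorem~\ref{th:main}.}
Again let $|\lambda_r|=1$, and take $S=\E$ and $B=U$ in \eqref{eq:G}. The matrix $G_{l,k}$ is a function of $\E^{(l)}$, so it is independent of $\E(l,:)$. Condition on $\E^{(l)}$ and apply Assumption~A2 to row $l$, with exponent $\tau+2$ and constant $K=C_{\tau+2}$. By a union bound, with probability at least $1-n^{-\tau}$,
\begin{equation}\label{eq:event}
\|\E(l,:)\,G_{l,k}\|\le K\eps_1\|G_{l,k}\|_F+K\eps_2\|G_{l,k}\|\tinf\qquad\text{for all } l,k\in[n].
\end{equation}
We work on the intersection of this event with that of Assumption~A1, which has probability at least $1-2n^{-\tau}$. There, $\Delta_0+2K\eps_2\le1/4$ for large $n$. By \eqref{eq:s} and \eqref{eq:trivial}, we may assume that $\rho<1$.

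Since $\|\E\|\,\|\hLam^{-1}\|\le1/3$, iterating \eqref{eq:step} gives the convergent series $\hU=\sum_{k\ge0}\E^k(UM+R)\hLam^{-k}$. The terms containing $R$ have total spectral norm at most $\frac32\|R\|$. Hence, by \eqref{eq:MR},
\begin{equation}\label{eq:series}
\|\hU-UW_U\|\tinf\le\eps_U\big(s^2+\tfrac43\|\E U\|\big)+2\rho s+\tfrac43\,\Phi(\E,U).
\end{equation}
Because $\|G_{l,k}\|_F\le\sqrt r\,\Delta_0^k$, inequality \eqref{eq:event} implies \eqref{eq:hyp} with $\alpha=K\eps_1\sqrt r\,\Delta_0$ and $\beta=K\eps_2$. Lemma~\ref{lem:key} gives $\Phi(\E,U)\le4\Delta_{\E U}+3\Delta_0\eps_U+16\alpha$. Together with \eqref{eq:s} and \eqref{eq:series}, this yields
\[
\|\hU-UW_U\|\tinf\le(6+c_\lambda^{-2})\,\Delta_0\eps_U+22K\Delta_0\,\eps_1\sqrt r+4c_\lambda^{-1}\rho\,\Delta_0+6\Delta_{\E U},
\]
and \eqref{eq:main} follows from Assumption~A1. \hfill$\square$

\subsection{Proofs of statements in Section~\ref{sec:nonsym}}

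\noindent
{\bf Proof of Theorem~\ref{th:nonsym}.}
Rescale so that $d_r=1$. Let $s$ be the larger of $\|(I-UU^T)\hU\|$ and $\|(I-VV^T)\hV\|$, so that $s\le2\tDel_0/c_d$ by Lemma~\ref{lem:classical}. When $\tDel_0\le1/4$, one has $\|\hD^{-1}\|\le4/3$. Split $\hU=\hX\hV\hD^{-1}$ and $\hV=\hX^T\hU\hD^{-1}$ as in \eqref{eq:step}:
\begin{equation}\label{eq:step2}
\hU=UM+R+\Xi\hV\hD^{-1},\qquad \hV=VM'+R'+\Xi^T\hU\hD^{-1}.
\end{equation}
Here, $M=U^T\hU-U^T\Xi\hV\hD^{-1}$ and $R=U_\perp D_\perp V_\perp^T\hV\hD^{-1}$, while $M'$ and $R'$ are their counterparts for the transposed matrices. Thus, $\|M\|,\|M'\|\le4/3$ and $\|R\|,\|R'\|\le\frac43d_{r+1}s$. Using $\hV=VV^T\hV+(I-VV^T)\hV$, we get
\begin{equation}\label{eq:M2}
\|M-W_U\|\le s^2+\tfrac43(\tDel_{U,V,0}+s\tDel_0),\qquad
\|\Xi\hV\|\tinf\le\tDel_{V,2,\infty}+s\tDel\tinf .
\end{equation}
Part a) now follows from the first identity in \eqref{eq:step2}.

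For part b), note that $\tDel_0\le1/4$ on the event of Assumption~A3 for large $n,m$. Put $S=\Xi\Xi^T$, and substitute the second identity in \eqref{eq:step2} into the first:
\[
\hU=UM+\Xi V\,M'\hD^{-1}+(R+\Xi R'\hD^{-1})+S\,\hU\hD^{-2}.
\]
Since $\|S\|\le1/16$ and $\|\hD^{-2}\|\le2$, iteration gives
\begin{equation}\label{eq:series2}
\|\hU-UW_U\|\tinf\le\eps_U\|M-W_U\|+C\big[\tDel_{V,2,\infty}+d_{r+1}s+\Phi(S,U)+\Phi(S,\Xi V)\big].
\end{equation}

Let $B$ be $U$ or $\Xi V$. The matrices $Q_lSQ_l$ and $Q_lB$ are functions of $Q_l\Xi$. So is $\Xi^TG_{l,k}=(Q_l\Xi)^TG_{l,k}$, which is therefore independent of $\Xi(l,:)$. Apply Assumption~A4 conditionally to this matrix, with exponent $\tau+3$, for both choices of $B$, all $l\in[n]$ and $0\le k\le n$. For $n\ge3$, the total probability of failure is at most $n^{-\tau}$. Outside of this event, and on the event of Assumption~A3, we have $\|\Xi^TG_{l,k}\|\le\tDel_0^{2k+1}$, and hence
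\[
\|S(l,:)\,G_{l,k}\|=\|\Xi(l,:)\,\Xi^TG_{l,k}\|\le\alpha\,\tDel_0^{2k},\qquad
\alpha=C_\tau(\sqrt r\,\teps_1+\teps_2)\,\tDel_0 .
\]
As $B=G_{l,0}+e_lB(l,:)$, the case $k=0$ gives $\|SB\|\tinf\le\alpha+\tDel_0^2\|B\|\tinf$. The cases $k\ge1$ give \eqref{eq:hyp} with $\beta=0$. By Lemma~\ref{lem:key}, $\Phi(S,B)\le20\alpha+5\tDel_0^2\|B\|\tinf$. Inserting this and \eqref{eq:M2} into \eqref{eq:series2} proves b). \hfill$\square$

\subsection{Proofs of statements in Section~\ref{sec:gram}}

\noindent
{\bf Proof of Theorem~\ref{th:gram}.}
Let $d_r=1$, $\delta=\|\tE\|$ and $\gamma=\|\tE U\|$. Use Assumption~A3* with exponent $\tau+1$. On its event, $\delta\le1/4$ for large $n,m$. The deterministic inequality \eqref{eq:series}, with $\rho=0$ and $c_\lambda=1$, then reads
\begin{equation}\label{eq:series3}
\|\hU-UW_U\|\tinf\le\eps_U\big(4\delta^2+\tfrac43\gamma\big)+\tfrac43\Phi(\tE,U).
\end{equation}
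Since $X=UDV^T$ and $\tE=\overline{\Xi\Xi^T}+\Xi X^T+X\Xi^T-\tilde h\,\diag(Y+2\,\Xi X^T)$,
\begin{equation}\label{eq:EU}
\|\tE U\|\tinf\le\tDel_{\Xi,U,2,\infty}+3C_d\tDel_{V,2,\infty}+\eps_U\big(C_d\tDel_{0,V}+\tilde h\,\teps_Y\big).
\end{equation}

Take $S=\tE$ and $B=U$ in \eqref{eq:G}. Row $l$ of $G_{l,k}$ is zero, and $\tE$ coincides with $\Xi\hX^T+X\Xi^T$ off the diagonal. Hence,
\[
\tE(l,:)\,G_{l,k}=\Xi(l,:)\,\hX^TG_{l,k}+U(l,:)\,D\,(\Xi V)^TG_{l,k}.
\]
The matrices $Q_l\tE Q_l$ and $\hX^TG_{l,k}=(Q_l\hX)^TG_{l,k}$ are functions of $Q_l\Xi$, so they are independent of $\Xi(l,:)$. Apply Assumption~A4 conditionally, with exponent $\tau+3$, and use $\|\hX\|\le C_d+\tDel_0$ and $\|\hX^T\|\tinf\le C_d\eps_V+\tDel^T\tinf$. With probability at least $1-2n^{-\tau-1}\ge1-n^{-\tau}$, the event of Assumption~A3* holds and, for all $l,k\in[n]$,
\[
\|\tE(l,:)\,G_{l,k}\|\le C_\tau\big[\eta_1\|G_{l,k}\|_F+(\eta_2+\eps_U\teps_{0,V})\|G_{l,k}\|\big].
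\]
In $G_{l,1}=Q_l\tE U-Q_l\tE e_lU(l,:)$, the second matrix has rank at most one and norm at most $\delta\eps_U$. Therefore,
\[
\|G_{l,k}\|\le\delta^{k-1}(\gamma+\delta\eps_U),\qquad \|G_{l,k}\|_F\le\delta^{k-1}(\sqrt r\,\gamma+\delta\eps_U),
\]
and \eqref{eq:hyp} holds with $\beta=0$ and
\[
\alpha=C_\tau\big[\gamma(\sqrt r\,\eta_1+\eta_2)+\delta\eps_U(\eta_1+\eta_2)+\eps_U\teps_{0,V}\big].
\]
Lemma~\ref{lem:key} gives $\Phi(\tE,U)\le4\|\tE U\|\tinf+12\delta^2\eps_U+16\alpha$. Combining this with \eqref{eq:series3} and \eqref{eq:EU} proves \eqref{eq:gram}. \hfill$\square$

\subsection{Supplementary inequalities}
\label{sec:suppl}

The following facts are classical \cite{DK,Wedin,CTP}. We include their proofs to keep the paper self-contained.

\begin{lem}\label{lem:classical}
Let $s_U=\|(I-UU^T)\hU\|$ and $s_V=\|(I-VV^T)\hV\|$. Then $\|U^T\hU-W_U\|\le s_U^2$. In the setting of Section~\ref{sec:nonsym}, $\max(s_U,s_V)\le2\tDel_0/c_d$. In the setting of Section~\ref{sec:sym}, $s_U\le2\Delta_0/c_\lambda$.
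\end{lem}

\noindent
{\bf Proof.}
If $\sigma\in[0,1]$ is the smallest singular value of $U^T\hU$, then $\|U^T\hU-W_U\|=1-\sigma\le1-\sigma^2=s_U^2$.

Next, $(I-UU^T)\hU\hD=U_\perp D_\perp V_\perp^T\hV+(I-UU^T)\Xi\hV$. By Weyl's inequality, $(d_r-\|\Xi\|)s_U\le d_{r+1}s_V+\|\Xi\|$. The same holds with $s_U$ and $s_V$ exchanged. As both are at most one, $(d_r-d_{r+1})\max(s_U,s_V)\le2\|\Xi\|$.

An eigenvalue decomposition ordered by absolute values is an SVD, up to the signs of the columns of $V$, so the last inequality covers this case. For the ordering by values, add to $Y$ and $\hY$ the same multiple of $I$, large enough to make both positive definite. This changes neither $U$, $\hU$ and $\E$, nor $\lambda_r-\lambda_{r+1}$, and the same inequality applies. \hfill$\square$

\end{document}
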